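# Optimal Formation Control of Single Integrators under Concentrated Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private formation control has so far been studied by fixing a privacy mechanism and a control law and then bounding their error. This paper optimizes over both. We consider continuous-time single integrators with independent, isotropic Brownian disturbances. Each agent observes its own state, messages are relayed over an arbitrary connected graph with given latencies, and the message rate is a design variable. The cost is the long-run average of quadratic formation error and control effort. When each trajectory must satisfy adaptive zero-concentrated differential privacy with $L^2$ adjacency, we find the exact infimum of this cost over all mechanisms and all nonlinear controllers. It is a sum of one explicit term per agent, and the Gaussian mechanism with a linear controller approaches it as the message period tends to zero. The formula yields necessary and sufficient privacy levels for symmetric networks and exact sensitivities to privacy and topology. The analogous optimality statement for $(\epsilon,\delta)$-differential privacy with $\delta>0$ is false: under that notion, the price of privacy per coordinate tends to zero as the state dimension grows.

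## I. Introduction

Agents that hold a formation benefit from knowing where the others are, yet a record of an agent's positions can be sensitive. Trajectory-level differential privacy [3] protects such a record by requiring nearby trajectories to produce nearly indistinguishable messages. A designer then needs to know how much performance this protection must cost, and how the answer depends on the network.

Hawkins and Hale [1] raised this question for formation control. They added Gaussian noise to the states exchanged in a Laplacian protocol and bounded the steady-state error using the algebraic connectivity. Their later paper [2] adds process noise, computes the error of the same protocol exactly, and tunes its weights. The impossibility result in [1] identifies when an upper bound exceeds a tolerance, so it does not rule out a better protocol. Related work prices the Gaussian mechanism when a cloud computes the inputs [4], [5], optimizes noise for a given linear control law [6], or compares additive noises for static queries [7]. To our knowledge, the joint optimum over mechanisms and decentralized controllers was not known.

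The difficulty is signaling. An agent knows its own state exactly while the others see a privatized version, so its input both moves it and changes what they learn. This is the information pattern of Witsenhausen's problem [8], where linear laws are optimal only for some parameters [9]. Related infinite-horizon problems have been solved only up to constant factors [10]. Here the channel is also a design variable, and it may be nonlinear and have memory.

In this paper we solve the joint problem for continuous-time single integrators with independent, isotropic Brownian disturbances, an average quadratic cost, relayed messages, and a free message rate. Privacy is adaptive zero-concentrated differential privacy (zCDP) with parameter $\rho_j$ and $L^2$ adjacency radius $b_j$. Theorem 1 shows that the infimum of the cost per coordinate is

$$
J^\star=\sum_{j=1}^N q_j\left(S_j+\min_{g\ge0}\frac{Q_{jj}-2S_jg+r_jg^2}{g+\sqrt{g^2+2q_j\rho_j/b_j^2}}\right).
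$$

Here $Q$ weighs formation error, $r_j$ weighs effort, and $q_j$ is the disturbance intensity. The communication network enters only through $S_j$, the cost of repairing a unit displacement of agent $j$ while news of it spreads. We use this formula to derive design guidelines and sensitivities. Theorem 2 shows that the privacy notion matters: under $(\epsilon,\delta)$-differential privacy with $\delta>0$, a nonlinear protocol removes the second term in the limit of large state dimension.

Several ingredients have precedents. The split into public estimates and conditionally independent private errors appears in work on local and remote controllers [12]. Decomposition by the source of a disturbance is used for delayed sharing without privacy in [13], [14]. Our converse compares the true closed loop with a fictitious one in which an agent's error is unstable and its mechanism reads only public data, and its last step is the volume-growth argument behind data-rate theorems [15]. The mechanism in Theorem 2 adapts propose-test-release [16].

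Section II gives background and Section III states the problem, which Section IV solves. Sections V and VI treat network design and sensitivity. Section VII gives an example, and Section VIII concludes.

## II. Background and Preliminaries

### A. Graph Theory Background

Let $\mathcal G$ be a connected, undirected, simple graph on $\{1,\dots,N\}$, with $N\ge2$. It has edge weights $w_{ij}>0$, weighted degrees $d_j$, and Laplacian $L$. Each edge also has a nonnegative latency. Let $\tau_{ij}$ be the least total latency of a path between $i$ and $j$. Thus $\tau_{jj}=0$ and $\tau$ satisfies the triangle inequality.

### B. Differential Privacy Background

Trajectories are locally square-integrable paths in $\mathbb R^n$. Fix a period $h>0$, put $t_k=kh$, and call $[t_{k-1},t_k)$ window $k$. We write $D$ for relative entropy and $D_\alpha$ for Rényi divergence.

**Definition 1 (Mechanism).** A mechanism is a sequence of probability kernels $M_k$, $k\ge1$. The kernel $M_k$ draws a message in a standard Borel space, given the trajectory on $[0,t_k)$, the mechanism's earlier outputs, and the messages received from other agents. △

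In a feedback loop the trajectory depends on earlier outputs. We therefore use the adaptive form of privacy [17], [18].

**Definition 2 (Adversary).** In each of finitely many rounds, an adversary extends two trajectories $x,x'$ over the next window and supplies the incoming messages. Its choices are Borel functions of its random seed and the earlier outputs. Its *view* consists of the seed and all outputs. The view has law $\mathbb P$ when the mechanism reads $x$ and law $\mathbb P'$ when it reads $x'$. The adversary is *$b$-adjacent* if $\int|x-x'|^2dt\le b^2$ for every view. △

**Definition 3 (Privacy).** Fix $b>0$. A mechanism is *$\rho$-zCDP* if $D_\alpha(\mathbb P\|\mathbb P')\le\alpha\rho$ for all $\alpha>1$ and all $b$-adjacent adversaries. It is *$(\epsilon,\delta)$-differentially private* if $\mathbb P(A)\le e^\epsilon\mathbb P'(A)+\delta$ for all events $A$ and all such adversaries. △

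By [11], $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differential privacy, and $(\epsilon,0)$-differential privacy implies $\epsilon^2/2$-zCDP. Throughout, we put
$$\sigma^2=b^2/(2\rho).$$

**Lemma 1 (Gaussian Mechanism).** The mechanism $y(k)=h^{-1}\int_{t_{k-1}}^{t_k}x\,dt+v(k)$, with independent $v(k)\sim\mathcal N(0,\sigma^2I/h)$, is $\rho$-zCDP.

*Proof.* Let $\Delta_k$ be the mean of $x-x'$ on window $k$, and put $a_k=h|\Delta_k|^2/(2\sigma^2)$. Cauchy–Schwarz gives $\sum a_k\le\rho$. Let $Z=\ln(d\mathbb P/d\mathbb P')$. Integrating one round at a time shows that $\exp(\lambda Z-\lambda(1+\lambda)\sum a_k)$ has $\mathbb P$-mean one. Take $\lambda=\alpha-1$. ∎

We use two published results.

**Lemma 2 (Group Privacy [11]).** Suppose consecutive laws in $\mathbb P_0,\dots,\mathbb P_m$ have $D_\alpha\le\alpha\rho$ in both directions for all $\alpha>1$. Then $D_\alpha(\mathbb P_0\|\mathbb P_m)\le\alpha m^2\rho$ for all $\alpha>1$. ∎

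**Lemma 3 (Föllmer; see [20]).** Let $W$ be a standard Brownian motion in some filtration, and let $a$ be progressively measurable. On $[0,T]$, the law of $\sqrt q\,W+\int_0^\cdot a\,dt$ has relative entropy at most $\frac1{2q}E\int_0^T|a|^2dt$ with respect to the law of $\sqrt q\,W$. ∎

**Remark 1.** An $(\epsilon,\delta)$ guarantee for trajectories fixed in advance, as in [1], is too weak once arbitrary mechanisms are allowed. Let a mechanism announce one of $m$ disjoint intervals at random. If the first coordinate of the next window mean lies in that interval, it publishes the trajectory forever, and otherwise it stays silent. For two fixed trajectories, the outputs differ for at most two announcements, so the mechanism is $(0,2/m)$-private in the non-adaptive sense. Yet if the intervals are long, a controller unlocks it with probability near one. Related separations appear in [18], [19].

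## III. Problem Formulation

### A. Dynamics and Performance

Fix points $p_1,\dots,p_N\in\mathbb R^n$ in formation, and let $x_j$ be agent $j$'s position minus $p_j$. The agents start in formation and obey
$$x_j(t)=\int_0^tu_j\,ds+\sqrt{q_j}\,W_j(t),$$
where $q_j>0$ and the $W_j$ are independent standard Brownian motions in $\mathbb R^n$.

Let $Q\in\mathbb R^{N\times N}$ be symmetric and positive semidefinite with positive diagonal. Let $R=\operatorname{diag}(r_1,\dots,r_N)$ with $r_j>0$. The cost per coordinate is
$$J=\limsup_{T\to\infty}\frac1{nT}E\int_0^T\Big(\sum_{i,j}Q_{ij}\,x_i\cdot x_j+\sum_jr_j|u_j|^2\Big)dt .$$
The choice $Q=L$ penalizes errors in the offsets between neighbors. The choice $Q=(I-\mathbf 1\mathbf 1^T/N)/N$ gives the aggregate error used in [1].

### B. Private Communications

All information leaving agent $j$ passes through its mechanism, which reads $x_j$ and issues $y_j(k)$ at time $t_k$. Messages are relayed, so $y_j(k)$ is available to agent $i$ from time $t_k+\tau_{ij}$. Write
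$$(l,k')\prec(j,k)\quad\text{if}\quad k'<k\ \text{ and }\ t_{k'}+\tau_{jl}\le t_k .$$
This relation is transitive. The message $y_j(k)$ may depend on the messages that precede it in this order.

The input $u_j(t)$ is any Borel function, locally square-integrable in $t$, of the time, a private random seed, $W_j$ on $[0,t]$, and the messages available to $j$. Since an agent knows its past inputs, knowing $W_j$ is the same as knowing its own trajectory. The controller sees its mechanism's outputs but not its internal randomness.

A *protocol* consists of a period $h$, the mechanisms, and the control laws. It is *private* if each agent's mechanism is $\rho_j$-zCDP with radius $b_j$.

**Problem 1.** Given $\mathcal G$, its latencies, $Q$, $R$, and positive $q_j,b_j,\rho_j$:

1. Find the infimum of $J$ over all private protocols, and find protocols that approach it.
2. Determine how this infimum depends on the privacy levels and the network. △

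**Remark 2.** The model differs from [1] in using continuous time, disturbances (as in [2]), an effort cost, and relaying. Without disturbances or without an effort cost, agents that know their own states can make the cost arbitrarily small in silence. Our lower bound also holds for protocols that do not relay.

## IV. Optimal Private Formation Control

We first reduce the network to $N$ scalar problems. We then show what privacy forces in each of them and solve Problem 1. For random vectors in $\mathbb R^n$ we write $\langle Y,Y'\rangle=E[Y\cdot Y']/n$ and $\|Y\|^2=\langle Y,Y\rangle$.

### A. Formation Control as $N$ Scalar Problems

**Definition 4 (Repair Cost).** Let $\mathbf e_j$ be the $j$th unit vector of $\mathbb R^N$. Define
$$S_j=\inf\int_0^\infty(\xi^TQ\xi+\nu^TR\nu)\,dt,$$
where $\xi(t)=\mathbf e_j+\int_0^t\nu\,ds$ and $\nu_i(t)=0$ for $t<\tau_{ij}$. △

**Lemma 4.** The infimum is attained by a plan $(\xi^j,\nu^j)$, and the corresponding finite-horizon infima increase to $S_j$. Moreover,
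$$0<S_j\le\sqrt{r_jQ_{jj}},$$
and the upper bound is strict if $Q_{ij}\ne0$ for some $i\neq j$. The response $K^j=(Q^{1/2}\xi^j,R^{1/2}\nu^j)$ is integrable and has bounded variation.

*Proof.* The solo plan $\xi=e^{-t\sqrt{Q_{jj}/r_j}}\mathbf e_j$ costs $\sqrt{r_jQ_{jj}}$. If $Q_{ij}\ne0$, adding to $\xi_i$ a small bump after time $\tau_{ij}$, with sign opposite to $Q_{ij}$, lowers the cost to first order.

Near-minimizers for growing horizons are bounded in $L^2$, so a subsequence converges weakly to a feasible $\nu$. The states converge pointwise. By lower semicontinuity, the limit plan costs at most the limit of the finite-horizon infima. This proves attainment and convergence. Positivity follows from $Q_{jj}>0$.

Put $\Omega=(R^{-1/2}QR^{-1/2})^{1/2}$ and $\tau^*=\max_i\tau_{ij}$. After time $\tau^*$ the problem is unconstrained and splits into scalar modes, with $R^{1/2}\nu=-\Omega R^{1/2}\xi$. Before that time it is a finite-horizon LQ problem, so $S_j=\Pi_{jj}(0)$, where
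$$-\dot\Pi=Q-\Pi\operatorname{diag}_i\!\big(\mathbf 1\{t\ge\tau_{ij}\}/r_i\big)\Pi,\qquad\Pi(\tau^*)=R^{1/2}\Omega R^{1/2}.\tag{1}$$
Hence $K^j$ is piecewise smooth, and it and its derivative decay exponentially. ∎

Now fix any protocol. Realize each kernel $M_k$ using a fresh uniform random variable. Let $\omega_j$ collect $W_j$ and all of agent $j$'s random seeds. The $\omega_j$ are independent, and $y_j(k)$ is a function of $\omega_j$ and the messages preceding it. Call a finite set of message labels *closed* if it contains all predecessors of its elements.

**Lemma 5.** Given the messages in a closed set $A$, the variables $\omega_1,\dots,\omega_N$ are independent. Let $k$ be the last index of agent $j$ in $A$, with $k=0$ if there is none. The conditional law $\pi_j^k$ of $\omega_j$ depends only on $y_j(k)$ and its predecessors, and not otherwise on $A$.

*Proof.* Induct on $|A|$, with $\pi_j^0$ the law of $\omega_j$. Remove a maximal element $(j,k)$, which leaves a closed set. Given the remaining messages, $y_j(k)$ is a function of $\omega_j$ alone, and this function is determined by the predecessors of $(j,k)$. Conditioning a product measure on a function of one coordinate changes only that factor. Define $\pi_j^k$ to be the resulting update of $\pi_j^{k-1}$. ∎

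Let $\mathcal F_k$ be generated by all messages with index at most $k$. For $t\in[t_k,t_{k+1})$ define, using fixed Borel versions,
$$\hat x_j(t)=E[x_j(t)\mid\mathcal F_k],\qquad\hat u_j(t)=E[u_j(t)\mid\mathcal F_k].$$
Put $\tilde x_j=x_j-\hat x_j$ and $\tilde u_j=u_j-\hat u_j$. Let $\eta_j(k)$ be the jump of $\hat x_j$ at $t_k$, and let $H_j(t)=\sum_{t_k\le t}\eta_j(k)$. Then
$$\hat x_j(t)=\int_0^t\hat u_j\,ds+H_j(t),\qquad\tilde x_j(t)=\int_0^t\tilde u_j\,ds+\sqrt{q_j}\,W_j(t)-H_j(t).\tag{2}$$

Let $X_j(T)$, $C_j(T)$, and $U_j(T)$ be the averages over $[0,T]$ of $\|\tilde x_j\|^2$, $\langle\tilde x_j,\tilde u_j\rangle$, and $\|\tilde u_j\|^2$, respectively.

**Lemma 6.** Consider any protocol with $J<\infty$, private or not. Then $X_j,C_j,U_j$ are bounded for $T\ge1$, and along some sequence $T\to\infty$,
$$\limsup\ \sum_j\big(q_jS_j+Q_{jj}X_j+2S_jC_j+r_jU_j\big)\le J .$$

*Proof.* **Splitting the cost.** By Lemma 5, for $t\in[t_k,t_{k+1})$ the pairs $(x_j(t),u_j(t))$ are independent given $\mathcal F_k$. The expected running cost per coordinate therefore equals
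$$\hat c(t)+\sum_j\big(Q_{jj}\|\tilde x_j\|^2+r_j\|\tilde u_j\|^2\big),\tag{3}$$
where $\hat c=\sum_{i,j}Q_{ij}\langle\hat x_i,\hat x_j\rangle+\sum_jr_j\|\hat u_j\|^2\ge0$. This proves boundedness. It also gives a sequence $T\to\infty$ along which $\sum_j\|\tilde x_j(T)\|^2$ is bounded.

**Orthogonality.** By Lemma 5, $\eta_j(k)$ is a function of $\omega_j$ and the messages in $\mathcal F_{k-1}$. It has mean zero given $\mathcal F_{k-1}$. Hence the variables $\eta_j(k)$ are mutually orthogonal, over both $j$ and $k$. We also claim that
$$\langle\hat u_i(t),\eta_j(k)\rangle=0\qquad\text{for }t<t_k+\tau_{ij}.\tag{4}$$
The messages available to $i$ at time $t$ form a closed set, and by Lemma 5, $\hat u_i(t)$ is a function of them. Add all messages with index below $k$. The resulting set is closed, and its last index for agent $j$ is $k-1$. Given these messages, $\omega_j$ has the same law as it has given $\mathcal F_{k-1}$. So $\eta_j(k)$ still has conditional mean zero, which proves (4).

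**Projection.** When $\|\eta_j(k)\|>0$, set
$$\xi_i(s)=\frac{\langle\hat x_i(t_k+s),\eta_j(k)\rangle}{\|\eta_j(k)\|^2},\qquad\nu_i(s)=\frac{\langle\hat u_i(t_k+s),\eta_j(k)\rangle}{\|\eta_j(k)\|^2}.$$
By (2), (4), and orthogonality, $(\xi,\nu)$ is feasible in Definition 4.

Fix $\gamma\in(0,1)$. Choose $T_0$ so that for every $j$ the infimum with horizon $T_0$ is at least $(1-\gamma)S_j$. Apply Bessel's inequality to the $N$ components of $Q^{1/2}\hat x(t)$ and of $R^{1/2}\hat u(t)$, and integrate. This gives
$$\int_0^{T+T_0}\hat c\,dt\ge(1-\gamma)\sum_jS_j\sum_{t_k\le T}\|\eta_j(k)\|^2.\tag{5}$$

**Variance balance.** Between messages, Itô's formula gives $\frac d{dt}\|\tilde x_j\|^2=q_j+2\langle\tilde x_j,\tilde u_j\rangle$. At time $t_k$, the quantity $\|\tilde x_j\|^2$ drops by $\|\eta_j(k)\|^2$. Thus
$$\sum_{t_k\le T}\|\eta_j(k)\|^2=T(q_j+2C_j)-\|\tilde x_j(T)\|^2.\tag{6}$$
Combine (3), (5), and (6), divide by $T$, pass along the chosen sequence, and let $\gamma\to0$. ∎

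### B. The Constraint Imposed by Privacy

Definition 3 concerns adversaries with a fixed budget. We need to compare trajectories whose distance is random and unbounded.

**Lemma 7.** Let a mechanism be $\rho$-zCDP. For each $\gamma>0$ there is a constant $c$, depending only on $\gamma$ and $\rho$, such that every adversary satisfies
$$D(\mathbb P\|\mathbb P')\le\frac{(1+\gamma)^2}{2\sigma^2}E_{\mathbb P}V+c,\qquad V=\int|x-x'|^2dt .$$

*Proof.* For an integer $m\ge1$, truncate the adversary by setting $x'=x$ from the first window in which the running integral would exceed $m^2b^2$. For the truncated adversary, consecutive trajectories $x+\frac im(x'-x)$, $0\le i\le m$, are $b$-adjacent. Lemma 2 bounds its Rényi divergences by $\alpha m^2\rho$.

The original and truncated adversaries act identically on the views in $A_m=\{V\le m^2b^2\}$, and these sets cover all views. Hence $Z=\ln(d\mathbb P/d\mathbb P')$ exists, and for $\lambda>0$,
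$$E_{\mathbb P}[e^{\lambda Z}\mathbf 1_{A_m}]\le e^{\lambda(1+\lambda)m^2\rho}.$$
Take $\lambda=\gamma/2$ and use $s_+\le e^{\lambda s}/\lambda$ to obtain
$$E_{\mathbb P}\big[(Z-(1+\gamma)m^2\rho)_+\mathbf 1_{A_m}\big]\le\frac2\gamma e^{-\gamma^2m^2\rho/4}.$$
Put $A_0=\emptyset$. On $A_m\setminus A_{m-1}$ we have
$$m^2\le(1+\sqrt V/b)^2\le(1+\gamma)V/b^2+1+1/\gamma.$$
Summing over $m$ proves the lemma. ∎

The next lemma is the core of the converse.

**Lemma 8.** For every private protocol with $J<\infty$, every agent $j$, and every $\theta>0$,
$$U_j-2\theta C_j+\Big(\theta^2+\frac{q_j}{\sigma_j^2}\Big)X_j\ge2q_j\theta-o(1)\qquad\text{as }T\to\infty .$$

*Proof.* Drop the index $j$ and define
$$B(t)=\sqrt q\,W(t)+\int_0^t(\tilde u-\theta\tilde x)\,ds .$$
By (2), $\tilde x(t)=B(t)-H(t)+\theta\int_0^t\tilde x\,ds$. Solving gives
$$\tilde x(t)=(B-H)(t)+\theta\int_0^te^{\theta(t-s)}(B-H)(s)\,ds.\tag{7}$$
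Thus $\tilde x$ and $x=\hat x+\tilde x$ are causal functions of $B$ and the messages.

Let $\mu$ be the true joint law of $B$ on $[0,T]$ and all messages issued by time $T$. Define a second law $\mu^\circ$ in time order, as follows.

- $B$ is a Brownian motion of intensity $q$, with increments independent of the past.
- Agent $j$'s message is drawn from its mechanism with $\hat x$ in place of $x$. This is well defined because $\hat x$ on $[0,t_k)$ is a function of earlier messages.
- Independently, the other agents' $k$th messages are drawn from their true conditional law given $\mathcal F_{k-1}$.

We bound $D(\mu\|\mu^\circ)$ from above by the chain rule. On each window, condition on the entire past and apply Lemma 3. By convexity, conditioning only on past values of $B$ and the messages can only lower the result. So the increments of $B$ contribute at most $\frac1{2q}E\int_0^T|\tilde u-\theta\tilde x|^2dt$.

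The other agents' $k$th messages contribute nothing, since by Lemma 5 they are independent of $\omega_j$ given $\mathcal F_{k-1}$.

Agent $j$'s messages contribute $\sum_kE\,D\big(M_k(\cdot\mid x)\,\|\,M_k(\cdot\mid\hat x)\big)$, with the same message history in both kernels. This sum is $D(\mathbb P\|\mathbb P')$ for the adversary that simulates everything except agent $j$'s mechanism and submits $x$ and $x'=\hat x$. Lemma 7 therefore gives
$$D(\mu\|\mu^\circ)\le nT\left[\frac{U-2\theta C+\theta^2X}{2q}+\frac{(1+\gamma)^2X}{2\sigma^2}\right]+c.\tag{8}$$

For a lower bound, let $A=\{|\tilde x(T)|\le T^2\}$, with $\tilde x(T)$ defined by (7). Finite cost gives $E|\tilde x(T)|^2\le E|x(T)|^2=O(T^2)$, so $\mu(A)\to1$.

Under $\mu^\circ$, the messages are independent of $B$. Given the messages, $\tilde x(T)$ is then Gaussian with covariance $q(e^{2\theta T}-1)I/(2\theta)$. Bounding its density gives $\mu^\circ(A)=O(T^{2n}e^{-n\theta T})$. By data processing,
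$$D(\mu\|\mu^\circ)\ge\mu(A)\ln\frac1{\mu^\circ(A)}-\ln2\ge n\theta T-o(T).$$
Compare this with (8). Since $X$ is bounded and $\gamma$ is arbitrary, the lemma follows. ∎

### C. Solving Problem 1

For $g\ge0$ define
$$\psi_j(g)=Q_{jj}-2S_jg+r_jg^2,\qquad\theta_j(g)=\sqrt{g^2+q_j/\sigma_j^2}.$$
Lemma 4 gives $\psi_j\ge0$. The *price of agent $j$'s privacy* is
$$\Phi_j=\min_{g\ge0}\frac{q_j\psi_j(g)}{g+\theta_j(g)}.\tag{9}$$
We drop the index $j$ when only one agent is involved.

**Lemma 9.** The equation
$$\psi(g)=2(rg-S)\theta(g)\tag{10}$$
has a unique root $g^\star$ in $[S/r,\sqrt{Q_{jj}/r}]$, and this root attains (9). Put $\theta^\star=\theta(g^\star)$. Suppose real numbers $X,C,U$ and $s\ge0$ satisfy
$$U+2g^\star C+g^{\star2}X\ge0,\qquad U-2\theta^\star C+(\theta^{\star2}+q/\sigma^2)X\ge2q\theta^\star-s .$$
Then $Q_{jj}X+2SC+rU\ge\Phi-rs$.

*Proof.* Let $f(g)=2(rg-S)\theta(g)-\psi(g)$. At the left endpoint, $f=-\psi\le0$. At the right endpoint, $f=2(rg-S)(\theta-g)\ge0$. Between them, $f'=2r\theta-2(rg-S)(1-g/\theta)>0$. This gives the unique root.

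Put $\lambda=(rg^\star-S)/(g^\star+\theta^\star)\in[0,r]$. Add $r-\lambda$ times the first inequality to $\lambda$ times the second. The coefficient of $U$ is $r$, and that of $C$ is $2S$. By (10), the coefficient of $X$ is
$$rg^{\star2}+2(rg^\star-S)(\theta^\star-g^\star)=Q_{jj}.$$
Using (10) again, we obtain
$$Q_{jj}X+2SC+rU\ge\frac{q\psi(g^\star)}{g^\star+\theta^\star}-\lambda s.\tag{11}$$

For any $g\ge0$, take $X=q/(g+\theta(g))$, $C=-gX$, and $U=g^2X$. With $s=0$, the two hypotheses reduce to $(g-g^\star)^2\ge0$ and $(\theta(g)-\theta^\star)^2\ge0$. So (11) also shows that $g^\star$ attains (9). ∎

We now describe the protocol that matches this bound. Each agent uses the Gaussian mechanism, with noises $v_j(k)$. Introduce the auxiliary process
$$do_j=-g_j^\star o_j\,dt+\sqrt{q_j}\,dW_j,\qquad o_j(0)=0 .$$
Let $\hat o_j(t)$ be its Kalman estimate from the measurements
$$m_j(k)=h^{-1}\int_{t_{k-1}}^{t_k}o_j\,dt+v_j(k),\qquad t_k\le t.$$
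Let $\eta_j(k)$ be the jump of $\hat o_j$ at $t_k$. Using the optimal repair plans, set
$$z_i(t)=\sum_j\sum_{t_k\le t}\xi^j_i(t-t_k)\eta_j(k),\qquad u_i^{\rm pub}(t)=\sum_j\sum_{t_k\le t}\nu^j_i(t-t_k)\eta_j(k),\tag{12}$$
and apply
$$u_i=u_i^{\rm pub}-g_i^\star(x_i-z_i).\tag{13}$$
The network thus repairs each displacement as it becomes public, while each agent works alone on the part that is still private.

**Theorem 1.** In the model of Section III, every private protocol, with any period $h$ and in any dimension $n$, satisfies
$$J\ge J^\star:=\sum_{j=1}^N\big(q_jS_j+\Phi_j\big).$$
The Gaussian mechanism with the linear controller (13) is a private protocol, and its cost tends to $J^\star$ as $h\to0$.

*Proof.* **Lower bound.** Assume $J<\infty$. The first hypothesis of Lemma 9 holds because its left side is the average of $\|\tilde u_j+g_j^\star\tilde x_j\|^2$. The second holds with $s=o(1)$ by Lemma 8. Lemma 6 then gives $J\ge J^\star$.

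**Implementability.** Under (13), $x_j-z_j$ and $o_j-\hat o_j$ solve the same linear equation with the same jumps, so they are equal. Thus $m_j(k)$ equals $y_j(k)$ minus the window mean of $z_j-\hat o_j$. By induction on $k$, $\eta_j(k)$ is a linear function of $y_j(k)$ and its predecessors. Agent $i$ has all these messages by time $t_k+\tau_{ij}$, and (12) does not use $\eta_j(k)$ earlier. Privacy follows from Lemma 1.

**Cost.** The jumps $\eta_j(k)$ are orthogonal. The errors $o_j-\hat o_j$ are independent across agents and orthogonal to all measurements made so far. So the cost splits as in (3), and its public part on $[0,T]$ is at most $\sum_jS_j\sum_{t_k\le T}\|\eta_j(k)\|^2$. Applying (6) with $C_j=-g_j^\star X_j$ yields
$$J\le\sum_j\Big(q_jS_j+\psi_j(g_j^\star)\sup_t\|o_j(t)-\hat o_j(t)\|^2\Big).\tag{14}$$

It remains to bound the filtering error. Write $hm(k)=Y(t_k)-Y(t_{k-1})$, where $dY=o\,dt+\sigma\,dW'$ and $W'$ is an independent Brownian motion. Put $\ell=\theta^\star-g^\star$. The estimator $\int_0^t\ell e^{-\theta^\star(t-s)}dY(s)$ has an error $\zeta$ satisfying
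$$d\zeta=-\theta^\star\zeta\,dt+\sqrt q\,dW-\ell\sigma\,dW'.$$
Consequently
$$\|\zeta(t)\|^2\le\frac{q+\ell^2\sigma^2}{2\theta^\star}=\frac q{g^\star+\theta^\star}.$$

Freeze the estimator's kernel at the left endpoint of each completed window, and set it to zero on the incomplete window. The new estimator uses only the $m(k)$. The kernel changes by $O(h)$ in $L^1$ and by $O(\sqrt h)$ in $L^2$, uniformly in $t$. Since $g^\star>0$, $\|o(t)\|$ is bounded, so the estimator changes by $O(\sqrt h)$ in norm. The Kalman estimate is at least as accurate, and (14) gives $J\le J^\star+O(\sqrt h)$. ∎

Since $S_j^2\le r_jQ_{jj}$ and $C_j^2\le X_jU_j$, Lemma 6 shows that every protocol, private or not, costs at least
$$J_0=\sum_jq_jS_j.$$
As the $\rho_j$ tend to infinity, $J^\star$ tends to $J_0$. So $J_0$ is the non-private optimum, which justifies the name of $\Phi_j$. By Lemma 4, $\Phi_j>0$ whenever $Q$ couples agent $j$ to another agent.

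### D. Approximate Differential Privacy

The price $\Phi_j$ does not depend on $n$. Under $(\epsilon,\delta)$-privacy, a controller can do better by steering toward states that the mechanism may safely disclose.

**Theorem 2.** In the model of Section III, fix all data except $n$. Replace zCDP by adaptive $(\epsilon,\delta)$-differential privacy, with $\epsilon\ge0$ and $\delta\in(0,1)$. Then the infimum of $J$ tends to $J_0$ as $n\to\infty$.

*Proof.* We already know that $J\ge J_0$. For the upper bound, let $m$ be a large integer, and put $a=1/m$ and $h=a^5$. Group the windows into cycles of $m^3$ windows, each of duration $a^2$.

**Construction.** Define $z$ and $u^{\rm pub}$ by (12), where $\eta_j(k)$ is now the point released at $t_k$, or zero if none is released. Consider one agent and put $e=x-z$.

At the start of the last window of each cycle, the mechanism publishes a fresh Poisson point set in $\mathbb R^n$. Its intensity gives a ball of radius $a\sqrt n$ one point on average. Let $e_0$ be the current value of $e$, let $c$ be the nearest Poisson point, and put $\beta=qh/a^2<1$. The agent applies $u^{\rm pub}+u^{\rm loc}$, where
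$$u^{\rm loc}=-(2\beta/h)(e_0-c)$$
on this window and $u^{\rm loc}=0$ elsewhere.

At the end of the window, the mechanism computes the window mean $\bar e$ of $e$. Let $\operatorname{gap}(\bar e)$ be the distance to the second-nearest Poisson point minus the distance to the nearest. Put
$$\varphi(\bar e)=\min\Big\{\frac\pi2,\frac{\operatorname{gap}(\bar e)}{2\Lambda}\Big\},\qquad\Lambda=\frac b{\delta\sqrt h}.$$
The mechanism releases the nearest point with probability $\sin^2\varphi(\bar e)$, and otherwise releases nothing.

**Privacy.** The function $\varphi$ is $\Lambda^{-1}$-Lipschitz. Consider two inputs $\bar e,\bar e'$ and the Hellinger affinity $\sum_y\sqrt{p(y)p'(y)}$ of their output laws. If they share a nearest point, the affinity is $\cos(\varphi-\varphi')$. Otherwise it is $\cos\varphi\cos\varphi'\ge\cos(\varphi+\varphi')$. In that case the gap vanishes somewhere on the segment joining the inputs, so $\varphi+\varphi'\le|\bar e-\bar e'|/\Lambda$. In both cases the affinity is at least $1-|\bar e-\bar e'|^2/(2\Lambda^2)$.

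The point sets are drawn independently of the input, and $z$ is a function of the messages. For a $b$-adjacent adversary, the squared differences of the window means sum to at most $b^2/h$. By backward induction over the rounds, the remaining outputs have affinity at least $1-s/(2\Lambda^2)$ when the remaining part of this budget is $s$. The full views therefore have affinity at least $1-\delta^2/2$. Their total variation distance is then at most $\delta$, so the mechanism is $(0,\delta)$-private.

**Release probability.** The variable $(|e_0-c|/(a\sqrt n))^n$ is exponential with mean one. Thus $|e_0-c|/\sqrt n\to a$ in probability as $n\to\infty$, and $\|e_0-c\|\le a$ for $n\ge2$. Also,
$$\bar e-c=(1-\beta)(e_0-c)+G,$$
where $G\sim\mathcal N(0,qhI/3)$ is independent of $e_0$ and the point set. Hence $|\bar e-c|/\sqrt n$ tends in probability to
$$a_1=a\sqrt{(1-\beta)^2+\beta/3}<a .$$

Fix $a_2\in(a_1,a)$. Given $e_0$, $c$, and $G$, the other points form a Poisson process outside a ball. The expected number of them within $a_2\sqrt n$ of $\bar e$ is at most $(a_2/a)^n$. So the gap exceeds $\pi\Lambda$ with probability tending to one. By translation invariance, the release probability does not depend on the past. Take $n$ large enough that it is at least $3/4$ for every agent.

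**Cost.** Let $E_i$ be the value of $e$ just after cycle $i$, and let $e^-$ be its value just before the next release time. If a point is released, then $|E_{i+1}|\le|e^--\bar e|+|\bar e-c|$, and both vectors on the right have norm $O(a)$. Otherwise $E_{i+1}=e^-$, where $\|e^--E_i\|=O(a)$. Therefore
$$\|E_{i+1}\|\le\tfrac12\|E_i\|+O(a),$$
and $\sup_t\|e(t)\|=O(a)$. The time average of $\|u^{\rm loc}\|^2$ is at most $4\beta^2/h=4q^2a$. None of these constants depends on $n$.

Since $H_j=\sum\eta_j=\sqrt{q_j}W_j+\int u_j^{\rm loc}-e_j$, we can write
$$(Q^{1/2}z,R^{1/2}u^{\rm pub})(t)=\sum_j\int_0^tK^j(t-s)\big(\sqrt{q_j}\,dW_j+u_j^{\rm loc}ds-de_j\big).$$
Measure each term by its long-run root mean square. The Brownian terms together have size $\sqrt{J_0}$. The terms with $u_j^{\rm loc}$ have size $O(\sqrt a)$ because $K^j$ is integrable. After integration by parts, the terms with $e_j$ have size $O(a)$ because $K^j$ has bounded variation.

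Finally, $x=z+e$ and $u=u^{\rm pub}+u^{\rm loc}$. So $\sqrt J\le\sqrt{J_0}+O(\sqrt a)$ for all sufficiently large $n$. Let $a\to0$. ∎

A Gaussian mechanism that is $(\epsilon,\delta)$-private has $\sigma$ bounded below independently of $n$. Theorems 1 and 2 thus show that, for non-diagonal $Q$ and large $n$, it is strictly suboptimal under that notion, whatever controller accompanies it.

## V. Network Design Guidelines

We return to zCDP and ask how much privacy is compatible with a required cost $J_R$ per agent. The answer below applies, for example, to identical agents on a network whose costs and latencies are vertex-transitive.

**Theorem 3 (Necessary and Sufficient Privacy Level).** Suppose all agents share the same $q,r,b,\rho,Q_{jj}$, and $S$. Let $\Gamma=J_R-qS>0$. Then $J^\star\le NJ_R$ if and only if
$$\rho\ge\frac{b^2}{2\Gamma^2}\min_{g\ge0}\psi(g)\big(q\psi(g)-2\Gamma g\big).$$
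If this inequality fails, no private protocol has $J\le NJ_R$.

*Proof.* We have $\Phi\le\Gamma$ exactly when $\theta(g)\ge q\psi(g)/\Gamma-g$ for some $g\ge0$. The right side is at least $-\theta(g)$, so squaring gives an equivalent inequality. Substitute $\theta(g)^2=g^2+2q\rho/b^2$ and apply Theorem 1. ∎

**Corollary 1 (Standard Graphs).** Let $Q=L$ and $R=rI$, with zero latencies and all weights equal to $w$. Then $S_j=\sqrt r\,(L^{1/2})_{jj}$, with the following values.

| Graph | $S_j/\sqrt{rw}$ |
|---|---|
| Complete graph, or hub of a star | $(N-1)/\sqrt N$ |
| Leaf of a star | $(N-2+N^{-1/2})/(N-1)$ |
| Cycle, $N\ge3$ | $\frac2N\cot\frac\pi{2N}$ |
| Line | $\frac4N\sum_{k=1}^{N-1}\sin\frac{\pi k}{2N}\cos^2\frac{\pi k(2j-1)}{2N}$ |

*Proof.* Use (1) with $\tau^*=0$ and the standard eigendecompositions of these Laplacians. ∎

**Corollary 2 (Equal Effort Weights).** Let $Q=L$ and $R=rI$. For every graph, all latencies, and all privacy levels, $J^\star\le\sqrt2\,J_0$.

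*Proof.* Taking $g=\sqrt{d_j/r}$ in (9) gives $q_jS_j+\Phi_j\le q_j\sqrt{rd_j}$. The spectral measure of $L$ at node $j$ has mean $d_j$ and second moment $d_j^2+\sum_iw_{ij}^2\le2d_j^2$. Hölder's inequality then gives $(L^{1/2})_{jj}\ge\sqrt{d_j/2}$. Latencies only increase $S_j$, so $S_j\ge\sqrt{rd_j/2}$. ∎

In this setting a large or sparse network never makes privacy prohibitive. Privacy can be expensive, however, for an agent that is costly to move.

**Corollary 3 (A Leader).** Suppose $Q\mathbf 1=0$. As $r_1\to\infty$ with all other data fixed,
$$\Phi_1\to Q_{11}\,b_1\sqrt{q_1/(2\rho_1)} .$$

*Proof.* The value at $g=0$ in (9) gives the upper bound. The other agents can repair a displacement of agent 1 by following it, so $S_1$ stays bounded. Hence $\psi_1\ge Q_{11}-S_1^2/r_1\to Q_{11}$, while $g_1^\star\le\sqrt{Q_{11}/r_1}\to0$. ∎

## VI. Sensitivity Results

A designer can improve performance by relaxing privacy or by improving communication. With $Q$ fixed, adding a link or reducing a latency can only decrease the numbers $S_j$. The next result compares the two options.

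**Theorem 4.** Regard one agent's contribution $F=qS+\Phi$ as a function of $S\in(0,\sqrt{rQ_{jj}})$ and $\rho>0$. Then
$$\frac{\partial F}{\partial S}=q\,\frac{\theta^\star-g^\star}{\theta^\star+g^\star},\qquad\rho\frac{\partial F}{\partial\rho}=-(rg^\star-S)\frac{\partial F}{\partial S},\qquad\frac{\partial\Phi}{\partial S}=-\frac{2qg^\star}{g^\star+\theta^\star}.$$

*Proof.* Equation (10) is the stationarity condition for (9). Its root is smooth in $(S,\rho)$ because $f'>0$ in the proof of Lemma 9. We may therefore differentiate (9) with $g=g^\star$ held fixed. Use $\rho\,\partial\theta/\partial\rho=(\theta^2-g^2)/(2\theta)$ and (10). ∎

A small relative decrease in $S$ thus helps more than the same relative increase in $\rho$ exactly when $rg^\star<2S$. As $\rho\to0$ we have $\partial F/\partial S\to0$, so better communication cannot compensate for very strict privacy. In fact, reducing $S$ lowers the total cost but raises the price of privacy, because the withheld information would have been more useful.

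## VII. Numerical Example

Consider a five-agent star with unit weights and $Q=L$. The leaves have $r_j=1$, and the hub has $r_1=100$ and $q_1=b_1=1$. If every edge has latency $\tau$, then (1) gives
$$S_1=20\tanh\big(\tau/5+\operatorname{artanh}(1/\sqrt{26})\big).$$
Choose $\tau\approx0.020$ so that $S_1=4$. Then $\psi_1(g)=4-8g+100g^2$.

The table evaluates the quotient in (9) at the optimal gain and at two natural alternatives. With $g=0$ the hub acts only on public information. With $g=0.2$ it uses the gain it would choose if it were alone.

| $\rho_1$ | $g_1^\star$ | $\Phi_1$ | Price at $g=0$ | Price at $g=0.2$ |
|---|---|---|---|---|
| 1.852 | 0.05 | 1.95 | 2.08 | 3.00 |
| 0.05625 | 0.10 | 9.33 | 11.93 | 10.84 |
| 0.01510 | 0.15 | 13.31 | 23.02 | 13.77 |

As $\rho_1\to0$ the optimal price tends to $16$, the price of silence. In the last row, acting only on privatized data is worse than not communicating at all.

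## VIII. Conclusions

For continuous-time single integrators with independent, isotropic Brownian disturbances, relayed messages, and a free message rate, we found the exact infimum of the average quadratic formation cost under adaptive zCDP. Gaussian noise and linear feedback approach it on every connected graph. Under approximate differential privacy, the price per coordinate instead vanishes as the dimension grows.

Our lower bound remains valid when the message period is fixed or relaying is forbidden, but we have not shown that it is tight in those cases. Higher-order agents, and the exact $(\epsilon,\delta)$ tradeoff in a fixed dimension, also remain open.
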